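# A Short Proof of Strong Duality for Continuous Nonlinear Programming Problems of Reiland–Hanson Type

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Continuous time programming goes back to the bottleneck problems of Bellman [1]. Its basic duality theorem, due to Tyndall [13] for constant matrices and to Levinson [8] for time-dependent ones, concerns the following pair.

*Primal Linear Problem.* Maximize $\int_0^T a'(t)z(t)\,dt$ subject to

$$z(t)\ge 0,\qquad B(t)z(t)\le c(t)+\int_0^t K(t,s)z(s)\,ds.$$

*Dual Linear Problem.* Minimize $\int_0^T c'(t)w(t)\,dt$ subject to

$$w(t)\ge 0,\qquad B'(t)w(t)\ge a(t)+\int_t^T K'(s,t)w(s)\,ds.$$

Here $c$ and $K$ are nonnegative, every entry of $B$ is either zero or at least a fixed $\delta>0$, and no column of $B$ vanishes. Tyndall and Levinson discretize time, apply finite-dimensional duality, bound the resulting solutions, and pass to weak limits. Hanson and Mond [6], Grinold [5], and Schechter [11] extended the theorem to measurable data. More recently, Wu [14] treated piecewise continuous data by perturbation and discretization, and Shapiro [12] studied these problems through conjugate duality and the optimal value function.

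Nonlinear constraints were introduced by Farr and Hanson [2] and generalized by Reiland and Hanson [9]. The main result of [9], its Theorem 3, is strong duality for a class of concave problems, under a constraint qualification and two sign conditions at the optimum. The proof there linearizes the problem and then quotes the linear duality theorem, which carries nearly all of the difficulty.

In this paper we prove that theorem without quoting any duality theorem. The argument rests on one observation. A nonnegative function that violates the linear constraints can be made feasible by lowering all its components by one explicit scalar function and taking positive parts. The $L^1$ size of this correction is at most a constant times the $L^1$ size of the violation. One separation in $L^1$ then yields a bounded multiplier, which closes the duality gap and solves the dual at the same time. The proof needs no discretization, no approximating problems, no weak compactness, and no bound on either feasible set.

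We work with measurable data that are bounded on bounded sets, and we impose the primal constraints almost everywhere. Section 6 explains why some such convention on null sets is necessary. In Section 5 the same observation shows that the constraint qualification can be deleted from the Kuhn–Tucker theorem of [9], when the monotonicity and sign hypotheses of that theorem are retained.

Several ingredients are classical. Our estimate is an error bound in the sense of Hoffman [7], and it is used to produce an exact penalty as in Zangwill [15]. The principle that a Lipschitz estimate on the optimal value yields a multiplier is found in Gale [3] and in Gretsky, Ostroy, and Zame [4]. The closest precedent for the correction is Levinson's truncation of *dual* solutions at an exponential barrier [8]; see also [14, Section 3]. The linearization step is that of [9]. What we add is the explicit correction of infeasible *primal* functions, which we have not found in the literature.

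## 2. Primal Problem A

Primes denote transposes, and vector inequalities and positive parts are taken componentwise. We write $\langle u,v\rangle=\int_0^T u'(t)v(t)\,dt$, $\|u\|_1=\sum_k\int_0^T|u_k|\,dt$, and $\|u\|_\infty=\max_k\operatorname{ess\,sup}|u_k|$. Inequalities between functions hold almost everywhere unless we say otherwise.

The problem of [9] is:

Maximize

$$P(z)=\int_0^T\phi(z(t),t)\,dt$$

over $z\in L_n^\infty[0,T]$, subject to

$$z(t)\ge0,\qquad F(z,t):=h(y(z,t),t)-f(z(t),t)\ge0,\tag{1}$$

where $y(z,t)=\int_0^t g(z(s),s)\,ds$.

Here $f$ and $h$ take values in $E^m$, and $g$ takes values in $E^p$. In [9] the integrand has the form $\phi=\Psi(g(\cdot,t),t)$, which will play no role. The function $\phi$ and the components of $-f$, $g$, and $h$ are concave and differentiable in their first argument, to which $\nabla$ always refers. These functions and their gradients are measurable in $t$ and bounded on bounded sets. This regularity is used tacitly in [9], both to differentiate the Lagrangian and to apply the linear theory.

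It is further assumed that there is a $\delta>0$ such that, for all $\eta\ge0$, $\nu\in E^p$, and $t\in[0,T]$,

$$\text{each entry of }\nabla f(\eta,t)\text{ is either }0\text{ or at least }\delta,\tag{2}$$

$$\text{no column of }\nabla f(\eta,t)\text{ is zero},\tag{3}$$

$$\nabla h(\nu,t)\ge0.\tag{4}$$

For $u,\gamma\in L_n^\infty[0,T]$ put

$$a_u(t)=\nabla\phi(u(t),t),\qquad H(u,t,s)=\nabla h(y(u,t),t)\,\nabla g(u(s),s),$$

$$(A_u\gamma)(t)=\nabla f(u(t),t)\gamma(t)-\int_0^tH(u,t,s)\gamma(s)\,ds.$$

By the chain rule and dominated convergence, the derivatives of $P$ and $F$ at $u$ in the direction $\gamma$ are $\langle a_u,\gamma\rangle$ and $-A_u\gamma$. The latter is written $\delta F(u;\gamma)_t$ in [9]. In view of (4), both $P$ and $F$ are concave, so that

$$P(z)\le P(u)+\langle a_u,z-u\rangle,\qquad F(z)\le F(u)-A_u(z-u).\tag{5}$$

The duality theorem takes an optimal solution as given. For completeness we include the standard existence argument, condensed from [9].

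**Theorem 1 (Existence).** *If some $z$ satisfies* (1), *then Primal Problem A has an optimal solution.*

*Proof.* A feasible $z$ satisfies $A_0z\le F(0)$, by (5). Adding the rows and using (2) and (3), we find that $q=\sum_kz_k$ satisfies $q(t)\le\theta+\theta\int_0^tq\,ds$, with $\theta$ independent of $z$. Gronwall's inequality gives $q\le\theta e^{\theta T}$.

The feasible set is thus convex and uniformly bounded. By passing to almost everywhere convergent subsequences and using dominated convergence, we see that it is closed in $L^2$ and that $P$ is $L^2$-continuous on it. A continuous concave function attains its maximum on a nonempty closed bounded convex subset of a Hilbert space. Q.E.D.

## 3. Dual Problem A

For $u\in L_n^\infty[0,T]$ and $w\in L_m^\infty[0,T]$ define

$$L(u,w)=P(u)+\langle w,F(u)\rangle,\qquad \Lambda(u,w)=a_u-A_u^*w,$$

where

$$(A_u^*w)(t)=[\nabla f(u(t),t)]'w(t)-\int_t^TH'(u,s,t)w(s)\,ds.$$

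Fubini's theorem gives $\langle w,A_u\gamma\rangle=\langle A_u^*w,\gamma\rangle$. Hence the derivative of $L(\cdot,w)$ at $u$ in the direction $\gamma$ is $\langle\Lambda(u,w),\gamma\rangle$. The dual problem of [9] is:

Minimize

$$G(u,w)=L(u,w)-\langle\Lambda(u,w),u\rangle$$

subject to

$$w\ge0,\qquad\Lambda(u,w)\le0.\tag{6}$$

**Theorem 2 (Weak Duality).** *If $z$ satisfies* (1) *and $(u,w)$ satisfies* (6), *then $P(z)\le G(u,w)$.*

*Proof.* By (1), (5), and (6),

$$P(z)\le L(z,w)\le L(u,w)+\langle\Lambda(u,w),z-u\rangle\le G(u,w).\qquad\text{Q.E.D.}$$

## 4. The Constraint Qualification and Duality

Let $\bar z$ be an optimal solution of Primal Problem A, represented by a bounded nonnegative function. Throughout this section we abbreviate

$$a=a_{\bar z},\quad A=A_{\bar z},\quad B(t)=\nabla f(\bar z(t),t),\quad K(t,s)=H(\bar z,t,s),\quad c=F(\bar z)+A\bar z.$$

The following definitions are those of [9], where they are adapted from Zangwill [16].

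**Definition 1.** The set $D(\bar z)$ consists of the $\gamma\in L_n^\infty[0,T]$ for which $\bar z+\tau\gamma$ is feasible for all sufficiently small $\tau\ge0$. The set $\mathscr D(\bar z)$ consists of the $\gamma\in L_n^\infty[0,T]$ such that, for all $k$ and $i$,

$$\gamma_k\ge0\ \text{ a.e. on }\{t:\bar z_k(t)=0\},\qquad(A\gamma)_i\le0\ \text{ a.e. on }\{t:F_i(\bar z,t)=0\}.$$

**Definition 2 (Constraint Qualification).** The Constraint Qualification holds if $\mathscr D(\bar z)$ is the closure of $D(\bar z)$ in the norm $\|\cdot\|_\infty$.

In our notation, the sign conditions (22) and (23) of [9] are

$$K(t,s)\ge0\quad(0\le s\le t\le T),\qquad c(t)\ge0\quad(0\le t\le T).\tag{7}$$

**Theorem 3 (Strong Duality).** *Suppose that the Constraint Qualification and* (7) *hold at the optimal solution $\bar z$. Then there is a $\bar w\in L_m^\infty[0,T]$ such that $(\bar z,\bar w)$ is optimal for Dual Problem A and $G(\bar z,\bar w)=P(\bar z)$. Moreover, $\bar w$ can be chosen so that* (6) *holds at every $t$.*

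Two lemmas precede the proof. The first is the correction described in the Introduction.

**Lemma 1.** *Assume* (7). *Let $\kappa$ bound the row sums of $K$, and put $C=n\delta^{-1}e^{\kappa T/\delta}$. For every $z\ge0$ in $L_n^\infty[0,T]$ there is an $x$ with*

$$0\le x\le z,\qquad Ax\le c,\qquad\|z-x\|_1\le C\,\|(Az-c)^+\|_1.$$

*Proof.* Let $v=\sum_i(Az-c)_i^+$, and set

$$R(t)=\frac1\delta\int_0^te^{\kappa(t-s)/\delta}v(s)\,ds,\qquad\rho=\frac{v+\kappa R}{\delta},\qquad x_k=(z_k-\rho)^+.\tag{8}$$

Differentiation shows that $R(t)=\int_0^t\rho\,ds$. Since $0\le z_k-x_k\le\rho$,

$$\|z-x\|_1\le nR(T)\le C\|v\|_1.\tag{9}$$

Fix $i$ and $t$. If $(Bx)_i(t)=0$, then $(Ax)_i(t)\le0\le c_i(t)$ by (7).

Otherwise, by (2), some $k$ has $B_{ik}(t)\ge\delta$ and $x_k(t)>0$. For this $k$ we have $z_k(t)-x_k(t)=\rho(t)$, and therefore

$$\big(A(z-x)\big)_i(t)\ge\delta\rho(t)-\kappa\int_0^t\rho\,ds=v(t).\tag{10}$$

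Thus $(Ax)_i(t)\le(Az)_i(t)-v(t)\le c_i(t)$. Q.E.D.

The second lemma is a form of the separation theorem [10, Theorem 3.4(a)]. That theorem states that if $S$ and $U$ are disjoint nonempty convex sets in a real normed space and $U$ is open, then there are a continuous linear functional $\ell$ and a number $\alpha$ with $\ell\le\alpha$ on $S$ and $\ell>\alpha$ on $U$.

**Lemma 2.** *Let $M\ge0$, and let $S\subset L_m^1[0,T]\times\mathbb R$ be a nonempty convex set on which $r\le M\|b^+\|_1$. Then there is a measurable $w$, with $0\le w_i\le M$ for all $i$, such that $r\le\langle w,b\rangle$ for all $(b,r)\in S$.*

*Proof.* Separate $S$ from the open convex cone $U=\{(b,r):r>M\|b^+\|_1\}$. Since $(L^1)^*=L^\infty$, the separating functional has the form $\ell(b,r)=\lambda r-\langle w,b\rangle$ with $w\in L_m^\infty[0,T]$.

Because $U$ is a cone, $\alpha\le0$ and $\ell\ge0$ on $U$. Because $U$ is open and $\ell\ne0$, in fact $\ell>0$ on $U$. In particular $\lambda=\ell(0,1)>0$, and we may take $\lambda=1$. Then $r\le\langle w,b\rangle$ on $S$, while $\langle w,b\rangle\le M\|b^+\|_1$ for every $b$. Testing the last inequality on functions of one sign gives $0\le w_i\le M$. Q.E.D.

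*Proof of Theorem 3.* Optimality of $\bar z$ gives $\langle a,\gamma\rangle\le0$ for $\gamma\in D(\bar z)$. By continuity and the Constraint Qualification, the same holds for $\gamma\in\mathscr D(\bar z)$.

Given $z\ge0$, take $x$ from Lemma 1. Since $x\ge0$ and $A(x-\bar z)\le c-A\bar z=F(\bar z)$, the function $x-\bar z$ lies in $\mathscr D(\bar z)$. With $M=C\|a\|_\infty$, it follows that

$$\langle a,z-\bar z\rangle\le\langle a,z-x\rangle\le M\|(Az-c)^+\|_1.$$

Lemma 2 therefore applies to the convex set of pairs $(Az-c,\langle a,z-\bar z\rangle)$ with $z\ge0$. It provides a bounded $\bar w\ge0$ with $\langle a,z-\bar z\rangle\le\langle\bar w,Az-c\rangle$. By the definitions of $\Lambda$, $c$, and $G$, this inequality is the same as

$$\langle\Lambda(\bar z,\bar w),z\rangle\le P(\bar z)-G(\bar z,\bar w)\qquad\text{for all }z\ge0.$$

As $z$ can be scaled freely, $\Lambda(\bar z,\bar w)\le0$, so $(\bar z,\bar w)$ is dual feasible. Taking $z=0$ gives $G(\bar z,\bar w)\le P(\bar z)$. Theorem 2 now gives both equality and dual optimality.

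Finally, on the null set where (6) fails, redefine $\bar w(t)=(\mu,\dots,\mu)'$. No integral changes. By (2) and (3), each component of $B'(t)\bar w(t)$ is at least $\delta\mu$ on this set, so (6) holds at every $t$ once the constant $\mu$ is large enough. Q.E.D.

The proof also gives the explicit bound $\|\bar w\|_\infty\le n\delta^{-1}e^{\kappa T/\delta}\|a\|_\infty$. Assumption (3) was needed only for the adjustment on a null set.

## 5. Kuhn–Tucker Theory

**Theorem 4 (Complementary Slackness).** *Let $\bar z$ satisfy* (1) *and let $(\bar z,w)$ satisfy* (6). *Then $G(\bar z,w)=P(\bar z)$ if and only if*

$$\langle w,F(\bar z)\rangle=0\qquad\text{and}\qquad\langle\Lambda(\bar z,w),\bar z\rangle=0.\tag{11}$$

*In particular, under the hypotheses of Theorem 3, every optimal dual solution of the form $(\bar z,w)$ satisfies* (11).

*Proof.* The difference $G(\bar z,w)-P(\bar z)$ is the sum of the nonnegative numbers $\langle w,F(\bar z)\rangle$ and $-\langle\Lambda(\bar z,w),\bar z\rangle$. Q.E.D.

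Corollary 1 and Theorem 5 of [9] assume the Constraint Qualification together with

$$\nabla g(\eta,t)\ge0\quad(\eta\ge0),\qquad F(0,t)\ge0\qquad(0\le t\le T).\tag{12}$$

These conditions imply (7), by (4) and (5), so both results follow from Theorems 2–4. More is true, because under (12) the correction (8) works for the nonlinear constraints themselves.

**Theorem 5 (Kuhn–Tucker Conditions).** *Assume* (12), *but no constraint qualification. A feasible $\bar z$ is optimal for Primal Problem A if and only if there is a $w\in L_m^\infty[0,T]$ such that $(\bar z,w)$ satisfies* (6) *and* (11). *In that case $(\bar z,w)$ is optimal for Dual Problem A and $G(\bar z,w)=P(\bar z)$.*

*Proof.* Sufficiency and the last assertion follow from Theorems 4 and 2.

For necessity, let $Z$ be the set of $z\ge0$ with $\|z\|_\infty\le\|\bar z\|_\infty+1$. For $u\in Z$ the matrices $H(u,t,s)$ are nonnegative. Let $\kappa$ be a common bound for their row sums, and define $C$ as in Lemma 1. Given $z\in Z$, put $v=\sum_i(-F_i(z))^+$ and define $x\in Z$ by (8).

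We claim that $x$ is feasible. Fix $i$ and $t$, and suppose first that $\nabla f_i(x(t),t)'x(t)=0$. Convexity then gives $f_i(x(t),t)\le f_i(0,t)$. Also $h(y(x,t),t)\ge h(y(0,t),t)$, by (4) and (12). Hence $F_i(x,t)\ge F_i(0,t)\ge0$. In the remaining case the derivation of (10) applies with $A_x$ in place of $A$, and (5) gives

$$F_i(x,t)\ge F_i(z,t)+\big(A_x(z-x)\big)_i(t)\ge F_i(z,t)+v(t)\ge0.$$

This proves the claim.

By the optimality of $\bar z$, (5), and (9), with $M=C\sup_{u\in Z}\|a_u\|_\infty$,

$$P(z)-P(\bar z)\le P(z)-P(x)\le M\|(-F(z))^+\|_1.$$

Apply Lemma 2 to the convex set

$$S=\{(b,r):b\ge-F(z)\text{ and }r\le P(z)-P(\bar z)\text{ for some }z\in Z\}.$$

We obtain a bounded $w\ge0$ with $L(z,w)\le P(\bar z)$ on $Z$. Taking $z=\bar z$ shows that $\langle w,F(\bar z)\rangle=0$, so $\bar z$ maximizes $L(\cdot,w)$ on $Z$. Hence

$$\langle\Lambda(\bar z,w),z-\bar z\rangle\le0\qquad(z\in Z).$$

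The choices $z=\bar z+\gamma$ with $0\le\gamma_k\le1$ give $\Lambda(\bar z,w)\le0$. The choice $z=0$ then gives the second equality in (11). Q.E.D.

## 6. Examples—The Qualification and the Null Sets

**Example 1.** Theorem 5 covers problems that the Constraint Qualification excludes. Take $T=n=m=p=1$ and

$$\phi(\eta,t)=-(\eta-t)^2,\qquad f(\eta,t)=g(\eta,t)=\eta,\qquad h=2.$$

Then (12) holds and $\bar z(t)=t$ is optimal. The constraints are active only on a null set, so $\mathscr D(\bar z)=L^\infty[0,1]$. But each $\gamma\in D(\bar z)$ satisfies $\gamma(t)\ge-t/\tau$ for some $\tau>0$. The constant function $-1$ is therefore not in the closure of $D(\bar z)$.

**Example 2.** In [9] the constraints (1) are written for every $t$, but a function that satisfies them almost everywhere is treated as feasible after being reset to zero on the exceptional set. This resetting is legitimate if $h$ and $f(0,\cdot)$ are continuous, or if (12) holds. In either case $f(0,t)\le h(y(z,t),t)$ for every $t$ whenever $z$ is feasible almost everywhere. Whenever the resetting is legitimate, the two readings have the same solutions up to null sets, and our theorems apply to both.

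Without some such condition, Theorem 3 is false for constraints imposed at every $t$. Take $T=n=m=1$, $p=2$, and

$$\phi(\eta,t)=\eta,\qquad g(\eta,t)=(-(\eta-1)^2,\ \eta)',\qquad h(\nu,t)=\nu_1,$$

with $f(\eta,t)=\eta-2$ for $t<1$ and $f(\eta,1)=\eta$. The constraints at the single point $t=1$ force $z=1$ almost everywhere. Thus the function $\bar z$ that equals $1$ on $[0,1)$ and $0$ at $t=1$ is optimal, with $P(\bar z)=1$.

Here $K(t,s)=2(1-\bar z(s))\ge0$, $c=2$ on $[0,1)$, and $c(1)=0$, so (7) holds. With feasible directions defined almost everywhere, as they are in [9], we have $D(\bar z)=\mathscr D(\bar z)=L^\infty[0,1]$. Yet (6) requires $w\ge1$, and then $G(\bar z,w)=2\int_0^1w\,dt\ge2$.
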